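# Minimax rates for distributed modal regression with contaminated machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study linear modal regression with $p$ coefficients when $n$ observations are split evenly over $K$ machines and an adversary replaces at most $N$ of them, all on at most $B$ unknown machines. The conditional error densities are assumed smooth, with a well-separated quadratic peak, and $p/n$ and $B/K$ are assumed to be below a small constant. For every covariate law satisfying a moment or tail regularity condition, we give an explicit error region that is attainable and whose volume radius is optimal up to a constant. For error densities with three bounded derivatives and well-conditioned covariates with bounded directional moments of order $7/2$, the minimax rate is
$$\Big(\frac pn\Big)^{2/7}+\min\Big\{\Big(\frac Nn\Big)^{1/2},\ \Big(\frac Bn\Big)^{1/2}+\Big(\frac{B^2}{Kn}\Big)^{2/7}\Big\},$$
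and it is attained without knowing $B$ or $N$. For covariates with tail index between $2$ and $7/2$, not knowing $(B,N)$ can cost a power of $K$. We also construct an example in which one contaminated machine makes the fixed points of the algorithm of Ma and Xia (2025) inconsistent at all bounded bandwidths above $n^{-1/4}$.

**KEYWORDS** Modal regression; divide-and-conquer; contaminated machines; minimax lower bound; heavy-tailed covariates

## 1. Introduction

When a large data set is held on many machines, gross errors tend to be concentrated: a faulty source damages many records on one machine and none on the others. This concern led Ma and Xia (2025) to their divide-and-conquer linear-type estimator of modal regression (DAC-LEMR). The earlier method of Wang and Li (2021) relies heavily on the first machine, whereas DAC-LEMR adds up weighted least squares statistics from all machines. It performed well in simulations with up to 30% of the responses on the first machine contaminated. Its theory, however, concerns clean data and assumes four moments of the covariates. We ask how much protection against such contamination is possible, and what role the moments play.

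Three lines of work bear on this question. The first treats clean data. Has'minskii (1979) gave lower bounds for estimating a mode. Kemp and Santos Silva (2012) and Yao and Li (2014) studied the kernel estimator of linear modal regression, whose best rate in fixed dimension is $n^{-2/7}$ under three derivatives.

The second treats scattered outliers. Chen et al. (2016) developed a decision theory for Huber's contamination model. Liu and Gao (2019) showed that a fraction $\epsilon$ of arbitrary outliers costs $\epsilon^{s/(s+1)}$ in estimating an $s$-smooth density at a point, and they studied adaptation. Our term $(N/n)^{1/2}$ is the analogue of their rate.

The third, which is closest to ours, treats corrupted machines or batches of size $m$. Qiao and Valiant (2018) identified the error $(B/K)/\sqrt m$ for discrete distributions, and Jain and Orlitsky (2021) extended this line to densities under total variation loss. Yin et al. (2018) obtained the same term, up to logarithms, for smooth strongly convex losses. In fixed dimension, about $\sqrt K$ bad machines are then harmless. Recent work adds sparsity (Wang et al., 2026) or privacy (Ng et al., 2026). To our knowledge, none of these results gives the rate for a mode or a modal regression coefficient.

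We determine this rate, in growing dimension and for covariates that need not have any moments, under the conditions of Section 2.3. The answer has a simple reading. The statistician may treat the contamination as $N$ scattered outliers. Alternatively, the statistician may treat it as only $B$ scattered outliers and pay for $B^2/K$ additional parameters. Nothing better than the combination of these two options is possible, even if only responses are altered.

The critical moment turns out to be $7/2$. With that many moments, one estimator is optimal for all $(B,N)$ in our range. With tail index in $(2,7/2)$, this fails.

Section 2 presents the estimator and the main results. Section 3 gives two examples. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The model and the error region

The clean observations follow
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta_0\in\mathbb R^p$ and the conditional density $f(\cdot\mid x)$ of $\varepsilon_i$ has its mode at zero. The indices are partitioned into sets $\mathcal H_1,\dots,\mathcal H_K$ of size $m=n/K$.

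For integers $0\le B\le N\le Bm$, a *$(B,N)$-contamination* is a possibly randomized rule that inspects the clean sample and replaces at most $N$ observations, lying in at most $B$ of the sets $\mathcal H_k$. Estimators see the resulting sample and the partition, and may be randomized.

Let $\phi$ be the standard normal density and $\phi_h=\phi(\cdot/h)/h$. The usual objective is
$$Q_n(b;h)=\frac1n\sum_{i=1}^n\phi_h(Y_i-X_i^\top b).\tag{1}$$
Every fixed point of DAC-LEMR solves
$$\sum_{i=1}^nX_i\,\phi_h'(X_i^\top b-Y_i)=0.\tag{2}$$

Let $s>2$ be the smoothness of the error density, and put
$$q_0=\frac{s+1}{s-1},\qquad q_1=\frac{2s+1}{s-1}.$$
For $s=3$ these are $2$ and $7/2$. Moving a mode by a small amount $t$ can be done at cost $|t|^{q_0}$ in total variation and $|t|^{q_1}$ in squared Hellinger distance.

Write $\bar z=\min(1,|z|)$ and $\Delta_\theta=\min(1,|X^\top\theta|)$. For $a_1\ge0$ and $a_2>0$, define
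$$\Theta(a_1,a_2)=\Big\{\theta\in\mathbb R^p:\ nE\min\Big(\frac{\Delta_\theta^{q_0}}{a_1},\frac{\Delta_\theta^{q_1}}{a_2}\Big)\le1\Big\},\tag{3}$$
where the first entry is omitted if $a_1=0$. Here $a_1$ counts outliers and $a_2$ counts parameters. Our error region is $\Theta_p$, where
$$\Theta_l=\Theta(N,l)\cap\Theta\big(B,\ l+B^2/K\big).\tag{4}$$

### 2.2. A clipped-vote estimator

We select among candidate coefficients by pairwise tests, following Le Cam (1973) and Birgé (2006). Each test limits influence twice: for single observations, as in Huber (1965), and for machine totals, in the spirit of Minsker (2019). Clipping a skewed total could reverse the sign of its small mean. To prevent this, we first turn each observation into a vote in $\{-1,0,1\}$.

For $0<u\le1$, let
$$F_u(z)=\min\big(\bar z^{\,q_0},\ \bar z^{\,q_1}/u\big),\qquad D_u(\theta)=EF_u(X^\top\theta),\qquad d_u=D_u^{1/q_1}.$$
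With $a=\max(a_1,a_2)$ and $u=a_2/a$, we have
$$\Theta(a_1,a_2)=\{\theta:\ nD_u(\theta)\le a\}.\tag{5}$$

Fix an even $C^1$ kernel $G$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $c_G=1/\max(2\|G\|_\infty,\|G'\|_\infty)$. The constants $\eta\le1$, $c_0$, $r_0$, $C_1$ and $C_2$ below are fixed in the Appendix.

To compare $b$ with $b'$, set $z_i=X_i^\top(b-b')$, $H_i=\bar z_i^{\,1/(s-1)}$ and
$$g_i=c_G\,\eta\,H_i^{2-s}\Big\{G\Big(\frac{Y_i-X_i^\top b}{\eta H_i}\Big)-G\Big(\frac{Y_i-X_i^\top b'}{\eta H_i}\Big)\Big\},$$
with $g_i=0$ if $z_i=0$. Then $|g_i|\le1$. Using independent uniform variables $U_i$ on $(0,1)$, define the vote and its weight by
$$V_i=\operatorname{sign}(g_i)\,I(U_i\le|g_i|),\qquad w_i=\min(1,H_i^s/u).$$
Let $\psi_\sigma(t)=\max\{-\sigma,\min(t,\sigma)\}$. With $D=D_u(b-b')$, the test statistic is
$$T(b,b')=\sum_{k=1}^K\psi_\sigma\Big(\sum_{i\in\mathcal H_k}w_iV_i\Big),\qquad \sigma=C_1\big(1+\sqrt{mD/u}+mD\big).\tag{6}$$
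Note that $T(b',b)=-T(b,b')$.

**Algorithm 1**

> **A. Initialize.** Let $\hat\beta^{(0)}$ maximize $Q_n(\cdot\,;h_0)$ to within $h_0^2$, where $h_0=c_0^{1/6}$.
>
> **B. Compare.** Do the following for $(a_1,a_2)=(N,p)$ and for $(a_1,a_2)=(B,\,p+B^2/K)$.
>
> 1. Take $a,u$ as in (5) and $r=(a/n)^{1/q_1}$. Fix a maximal $r$-separated subset $\mathcal N$ of $\mathbb R^p$ for the distance $d_u(b-b')$.
> 2. Let $\mathcal C=\{b\in\mathcal N:d_u(b-\hat\beta^{(0)})\le r_0/4\}$. Compute (6) for all pairs in $\mathcal C$. Each machine contributes one number per pair.
> 3. The winner minimizes $R(b)=\max\{d_u(b-b'):b'\in\mathcal C,\ T(b,b')\le0\}$ over $\mathcal C$.
>
> **C. Aggregate.** Output the first point, in a fixed enumeration of $\mathbb Q^p$, that lies within $d_u$-distance $2C_2r$ of each winner, using that winner's $u$ and $r$. If any required set is empty, output zero.

The algorithm serves to show that our lower bounds are sharp. Its cost is at least exponential in $p$, and we make no claim of computational efficiency.

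### 2.3. Theoretical analysis

We use the following conditions.

**(C1)** The clean observations are iid and undergo a $(B,N)$-contamination. Moreover, $p\le c_0n$ and $B\le c_0K$.

**(C2)** For every $x$, the derivatives of $f(\cdot\mid x)$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$ on $\mathbb R$. The last of them is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. Furthermore,
$$f(0\mid x)-f(t\mid x)\ge\kappa\min(1,t^2)\quad\text{for all }t.$$
Here $0<\kappa\le1/100$, and $L$ exceeds a constant depending only on $s$.

**(C3)** There is $A\ge2$ such that, for each $\theta\ne0$, the variable $Z=|X^\top\theta|$ is not almost surely zero and satisfies one of the following:

- (a) $(EZ^{q_1})^{1/q_1}\le A\,EZ<\infty$;
- (b) $P(Z>At)\le\frac12P(Z>t)$ for all $t>0$ with $P(Z>t)\le1/A$.

Condition (C2) is a global and quantitative form of the smoothness and unique-mode assumptions of Ma and Xia (2025). For $s=3$ and fixed $p$, their design conditions imply (C3)(a) for some $A$. Alternative (b) requires no moments and covers every multivariate $t$ law.

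Throughout, $c,C$ and the sufficiently small constant $c_0$ depend only on $s,\kappa,L,A$, unless stated otherwise. A *configuration* is a choice of $\beta_0$, of error densities satisfying (C2), and of a $(B,N)$-contamination.

**Proposition 2.1:** *Assume (C1)–(C3) and fix the law of $X$.*

*(i) In every configuration, Algorithm 1 satisfies $P(\hat\beta-\beta_0\in C\Theta_p)\ge9/10$. The algorithm uses $B$, $N$ and the law of $X$.*

*(ii) Let $\mathcal E$ be a Borel set with $\operatorname{vol}(\mathcal E)^{1/p}\le c\operatorname{vol}(\Theta_p)^{1/p}$. For every estimator there is a configuration in which $P(\hat\beta-\beta_0\in\mathcal E)\le1/2$.*

*(iii) For every $v\in\mathbb R^p$ and every estimator there is a configuration in which*
$$P\Big\{|v^\top(\hat\beta-\beta_0)|\ge c\max_{\theta\in\Theta_1}v^\top\theta\Big\}\ge\frac13 .$$
*Moreover, $\Theta_p\subset C_p\Theta_1$, where $C_p$ also depends on $p$.*

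*The contaminations in (ii) and (iii) alter responses only.*

**Remark 2.1:** Parts (i) and (ii) match in every dimension. For fixed $p$, parts (i) and (iii) determine the minimax rate of each coefficient, even when different covariates have different tails.

We call $\rho$ the *minimax rate* if some estimator has $\|\hat\beta-\beta_0\|\le C\rho$ with probability at least $9/10$ in all configurations, while every estimator has $\|\hat\beta-\beta_0\|\ge c\rho$ with probability at least $1/3$ in some configuration.

**Proposition 2.2:** *Assume (C1), (C2) and*
$$E(v^\top X)^2\ge1,\qquad E|v^\top X|^{q_1}\le A\qquad\text{for all unit vectors }v.\tag{7}$$
*Then the minimax rate is*
$$\rho=\Big(\frac pn\Big)^{\frac{s-1}{2s+1}}+\min\Big\{\Big(\frac Nn\Big)^{\frac{s-1}{s+1}},\ \Big(\frac Bn\Big)^{\frac{s-1}{s+1}}+\Big(\frac{B^2}{Kn}\Big)^{\frac{s-1}{2s+1}}\Big\}.\tag{8}$$
*It is attained by an estimator that uses neither $B$, nor $N$, nor the law of $X$.*

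**Remark 2.2:** Take $s=3$ and $p$ fixed, and let the bad machines be entirely corrupted, so that $N=Bm$. The clean rate $n^{-2/7}$ survives if and only if
$$B=O\big(\min\{\sqrt K,\ n^{3/7}\}\big).$$
Thus the familiar tolerance of $\sqrt K$ machines holds exactly when $K=O(m^6)$. Beyond that point, a typical machine has no observation in the informative window of width $n^{-1/7}$.

## 3. Examples

Both examples are analytical and take $s=3$.

**Example 3.1:** We first contaminate the responses on one machine, as in the simulations of Ma and Xia (2025). Let $p$ be fixed, let the first coordinate of $X$ equal one, and let $E\|X\|<\infty$. Take $B=1$ and $\alpha=N/n\le1/2$.

**Proposition 3.1:** *(i) Suppose that $\alpha$ stays bounded away from zero. Let $\beta_0=0$, and let the errors be independent of $X$ with density $\phi(y)+y^3\phi(y)^2$, which satisfies (C2). Replace the first $N$ responses on one machine by independent normal draws with mean and standard deviation $\alpha^{1/4}$. Fix $h_{\max}$. With probability tending to one, (2) has no solution with*
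$$\|b-\beta_0\|\le c\sqrt\alpha\qquad\text{and}\qquad n^{-1/4}\le h\le h_{\max},$$
*where $c>0$ depends on $h_{\max}$ and $E\|X\|$.*

*(ii) Every estimator that is invariant under permutations of all $n$ observations has error at least $c\sqrt\alpha$, with probability at least $1/3$, in some configuration.*

If a proportion $\pi$ of one machine is contaminated, then $\sqrt\alpha=\sqrt{\pi/K}$, which does not vanish for fixed $\pi$ and $K$. Part (i) is uniform in $h$, so it covers data-driven bandwidths in the stated range. In contrast, under (7) and $K\ge1/c_0$, Proposition 2.2 gives the rate $n^{-2/7}$ without knowing which machine is affected. Reproducing the pooled estimator therefore gives up information carried by the partition.

**Example 3.2:** We now let the covariates have tail index $\nu$, as for a spherical $t_\nu$ law:
$$A^{-1}t^{-\nu}\le P(|v^\top X|>t)\le At^{-\nu}\qquad\text{for all }t\ge1\text{ and unit }v.\tag{9}$$
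Constants may now depend on $\nu$. For $\nu>7/2$, Proposition 2.2 applies after rescaling $X$.

**Proposition 3.2:** *Assume (C1), (C2) and (9).*

*(i) If $0<\nu<2$, the minimax rate is $\{(p+B)/n\}^{1/\nu}$. It is attained without knowing $B$ or $N$.*

*(ii) If $2<\nu<7/2$, put $\lambda=(2\nu-4)/3$ and*
$$\omega(a_1,a_2)=(a/n)^{1/2}+\big(a^{1-\lambda}a_2^{\lambda}/n\big)^{1/\nu},\qquad a=\max(a_1,a_2).$$
*The minimax rate is $\min\{\omega(N,p),\ \omega(B,p+B^2/K)\}$.*

*(iii) Let $2<\nu<7/2$, let $p$ be fixed, and let $K$ be sufficiently large with $K\le m^{3/4}$. Put*
$$B_1=\lfloor K^{1/(1+\lambda)}\rfloor,\qquad B_2=\lfloor c_0K\rfloor,\qquad \rho_*=(K^{1-\lambda}/n)^{1/\nu}.$$
*For each of the budgets $(B,N)=(B_1,B_1m)$ and $(B,N)=(B_2,B_2)$, the minimax rate is $O(\rho_*)$. Yet every estimator has error at least*
$$c\,\rho_*\,K^{\lambda(1-\lambda)/\{\nu(1+\lambda)\}},$$
*with probability at least $1/3$, in some configuration of one of these two budgets.*

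Heavy tails improve the clean rate to $(p/n)^{1/\nu}$. In cases (i) and (ii), that rate survives if and only if $B=O(p)$. Part (iii) shows that the adaptation in Proposition 2.2 fails if the moment order $7/2$ is lowered.

## Appendix. Proofs

We write TV for total variation distance, KL for Kullback–Leibler divergence, and $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The function $F_u$ is even and nondecreasing on $[0,\infty)$. For $z\ge0$,
$$I(z\ge1)\le F_u(z)\le\bar z,\qquad F_u(tz)\le t^{q_1}F_u(z)\ \ (t\ge1),\qquad F_u(tz)\le tF_u(z)\ \ (0\le t\le1,\ z\le1).\tag{A1}$$
We begin with four lemmas.

**Lemma A.1:** *Under (C3), $d_u(b-b')$ is a metric. There are $r_0>0$ and $M\ge2$, depending only on $s$ and $A$, such that*
$$d_u(\theta/M)\le d_u(\theta)/2\qquad\text{whenever }d_u(\theta)\le r_0.\tag{A2}$$
*Closed balls of radius in $(0,r_0]$ are compact and have positive volume. For $r\le R\le r_0/2$, an $r$-separated subset of a ball of radius $R$ has at most $(16R/r)^{p\log_2M}$ points.*

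**Proof:** By (A1), $F_u(z)^{1/q_1}/z$ is nonincreasing on $(0,\infty)$, so $F_u^{1/q_1}$ is subadditive. Minkowski's inequality gives the triangle inequality, and (C3) gives $d_u(\theta)>0$ for $\theta\neq0$.

Take $r_0^{q_1}=1/(8A^2)$. Suppose $0<d_u(\theta)\le r_0$, and put $Z=|X^\top\theta|$.

Under (a), let $z_0=EZ$. The Paley–Zygmund inequality gives $P(Z\ge z_0/2)\ge1/(4A^2)$. Hence $F_u(z_0/2)\le4A^2D_u(\theta)\le1/2$, and so $z_0<2$. For $t\le1/2$, (A1) yields
$$D_u(t\theta)\le F_u(tz_0)\,E\max(1,Z/z_0)^{q_1}\le2t(1+A^{q_1})F_u(z_0/2)\le CtD_u(\theta).$$

Under (b), $P(Z>1)\le D_u(\theta)\le1/A$, so $P(Z>A^j)\le2^{-j}D_u(\theta)$. On $\{Z\le A^j\}$, (A1) gives $F_u(A^{-2j}Z)\le A^{-j}F_u(Z)$. Thus $D_u(A^{-2j}\theta)\le2^{1-j}D_u(\theta)$. In both cases (A2) holds for large $M$.

The function $d_u$ is continuous, nondecreasing along rays and positive on the unit sphere. So small balls $\mathcal B(r)=\{d_u\le r\}$ are compact neighbourhoods of zero. By (A2), $\mathcal B(r)\subset M\mathcal B(r/2)$ for $r\le r_0$. This extends compactness to radius $r_0$ and gives $\operatorname{vol}\mathcal B(r)\le M^p\operatorname{vol}\mathcal B(r/2)$. The packing bound follows by placing disjoint balls of radius $r/4$ in a ball of radius $2R$. ■

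**Lemma A.2:** *Assume (C2). For suitable $\eta$ there are $c_1,c_2,C_1>0$ with the following property. Let $D=D_u(b-b')>0$ and $D_u(b-\beta_0)\le c_1D$, and let $\sigma$ be at least the value in (6). Then, on clean data,*
$$P\{T(b,b')<c_2nD\}\le\exp(-c_2nuD).$$

**Proof:** First we study one vote. Fix $X=x$, drop the index $i$, and put
$$e=x^\top(b-\beta_0),\qquad e'=x^\top(b'-\beta_0),\qquad h=\eta H.$$
Let $f_h$ be the convolution of $f=f(\cdot\mid x)$ with $G(\cdot/h)/h$. Then
$$\mu(x):=E(V\mid X=x)=c_G\eta^2H^{3-s}\{f_h(e)-f_h(e')\}.$$
Since $\|f_h-f\|_\infty\le Ch^s$ and $\|f_h'-f'\|_\infty\le Ch^{s-1}$, replacing $f_h$ by $f$ changes the braces by at most $C\eta^{s-1}\bar z^2$. Choose $\eta$ so that this is at most $\kappa\bar z^2/16$. By (C2), $f'(0)=0$ and $|f'(t)|\le L\bar t$. Therefore
$$f(e)-f(e')\ge\kappa\min(1,e'^2)-L\bar e^2,\qquad |f(e)-f(e')|\le L\bar z(\bar z+\bar e).$$

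Choose $c'\in(0,1/2]$ with $Lc'^2\le\kappa/8$, and note that $wH^{s+1}=F_u(z)$.

- If $\bar e\le c'\bar z$, then $\min(1,|e'|)\ge\bar z/2$. Hence $cF_u(z)\le w\mu\le CF_u(z)$.
- If $\bar e>c'\bar z$, then $|\mu|\le CH^2\bar e\le C\bar e^{\,q_0}$ and $w\le C\min(1,\bar e^{\,q_1-q_0}/u)$. Hence $w|\mu|\le CF_u(e)$. Also $F_u(z)\le CF_u(e)$.

Write $\mu_\pm$ for the positive and negative parts of $\mu$. Taking expectations, for small $c_1$ we obtain
$$\tfrac12E(w\mu_+)-E(w\mu_-)\ge cD,\qquad E(w|\mu|)\le CD.\tag{A3}$$
Let $\zeta=wV$. As $P(V\ne0\mid X)\le4Lh$ and $w^2H\le F_u(z)/u$, we also have
$$E\zeta^2\le CD/u.\tag{A4}$$

Next we show that clipping preserves the signal. Let $S=\zeta_1+\dots+\zeta_m$. Multiply the summands, one at a time, by independent fair signs. After all $m$ replacements, the mean of $\psi_\sigma$ is zero. Because $V\in\{-1,0,1\}$, one replacement lowers this mean by exactly
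$$E\Big[\mu(X)\,\frac{\psi_\sigma(S'+w)-\psi_\sigma(S'-w)}2\Big].$$
Here $S'$ is the current sum of the other terms, which is independent of $X$. By (A3) and (A4), $ES'^2\le C(mD/u+m^2D^2)$. For large $C_1$, therefore, $P(|S'|\le\sigma-1)\ge1/2$. The conditional mean of the fraction given $X$ then lies in $[w/2,w]$, and (A3) gives
$$E\psi_\sigma(S)\ge cmD.$$

Finally, let $\tilde S$ be an independent copy of $S$. For $|t|\le1$, Jensen's inequality, symmetry and the Lipschitz property of $\psi_\sigma$ give
$$Ee^{t\{\psi_\sigma(S)-E\psi_\sigma(S)\}}\le E\cosh\{t(S-\tilde S)\}=\big[E\cosh\{t(\zeta-\tilde\zeta)\}\big]^m\le e^{Ct^2mD/u}.$$
The last step uses (A4) and $\cosh y\le1+y^2$ for $|y|\le2$. Multiply over the $K$ machines and apply Chernoff's bound with $-t$ a small multiple of $u$. ■

The next lemma minimizes the chance that a machine is touched without increasing the expected number of altered observations. Its conclusion is familiar from optimal transport, and the construction is a filling scheme in the sense of Rost (1971).

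**Lemma A.3:** *Let a Markov kernel $\Pi$ on $m$-tuples of observations send $P$ to $Q$. Suppose that it alters only responses, and that the mean number altered under $P$ is $W$. Then another such kernel sends $P$ to $Q$, alters at most $W$ responses on average, and changes the tuple with probability at most $\mathrm{TV}(P,Q)$.*

**Proof:** Let $\Lambda=P\wedge Q$. From the initial point, stay put with probability $d\Lambda/dP$, and otherwise move by $\Pi$. After each move, move again with probability $d\Lambda/dQ$, evaluated at the current point, and otherwise stop.

The sub-probability laws of the successive departure points are
$$\pi_0=P-\Lambda,\qquad \pi_{j+1}=(d\Lambda/dQ)\cdot(\pi_j\Pi).$$
Since $P\Pi=Q$, induction on the partial sums gives $\pi:=\sum_j\pi_j\le P$. So the process stops almost surely. The stopping law of the paths that move is $(1-d\Lambda/dQ)\cdot(\pi\Pi)\le Q-\Lambda$. Both sides have mass $\mathrm{TV}(P,Q)$, so they are equal and the final law is $Q$. Since $\pi\le P$, the mean number of alterations over all moves is at most $W$. ■

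We now construct the densities for the lower bounds. Let $f_*$ be an even, smooth density with all derivatives bounded. We take it nonincreasing on $[0,\infty)$, equal to $1-y^2/2$ on $[-1/4,1/4]$, and comparable to $(1+y^2)^{-1}$. Let $\chi$ be odd, smooth and supported on $[-1,1]$, with $\chi(y)=y$ for $|y|\le1/2$. For a small $t_0=t_0(s)$, put $f_0=f_*$ and
$$f_t(y)=\begin{cases}f_*(y)+t\ell\,\chi(y/\ell),\quad \ell=|t|^{1/(s-1)},&0<|t|\le t_0,\\ f_*(y-t),&|t|>t_0.\end{cases}$$

In the first case, the perturbation is $\pm\ell^s\chi(\cdot/\ell)$. It has integral zero and bounded Hölder norm of order $s$. Since $|t|/\ell=\ell^{s-2}$ is small, $f_t'(t)=0$ and $f_t''\le-1/2$ on $[-1/4,1/4]$. Thus $f_t(t)-f_t(y)\ge(y-t)^2/4$ on this interval. Outside it the gap is at least $1/100$, provided $t_0\le1/20$. So $f_t(t+\cdot)$ satisfies (C2) for every $t$.

Direct integration for $|t|\le t_0$, and the bound $f_*(y-t)\le C(1+t^2)f_*(y)$ for $|t|>t_0$, give
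$$\mathrm{TV}(f_t,f_*)\le C\bar t^{\,q_0},\qquad \mathrm{Hel}^2(f_t,f_*)\le C\bar t^{\,q_1},\qquad \mathrm{KL}(f_t\|f_*)\le C\bar t^{\,q_1}\log(2+|t|).\tag{A5}$$

For $\Omega\subset\mathbb R^p$, let $P_{\theta,\Omega}$ be the law of $(X,Y)$ under which $Y$ has conditional density $f_{x^\top\theta}$ for $x\in\Omega$ and $f_*$ otherwise. Then $P_{\theta,\mathbb R^p}$ is a model with $\beta_0=\theta$, and $P_0:=P_{\theta,\emptyset}$ is a model with $\beta_0=0$. We write $E[\,\cdot\,;\Omega]$ for the expectation restricted to $X\in\Omega$.

**Lemma A.4:** *Let $0<\tau\le1$. Suppose that the symmetric difference of $\Omega$ and $\Omega'$ is a disjoint union $\Omega_1\cup\Omega_2$ with*
$$nE[\Delta_\theta^{q_1};\Omega_1]\le2\tau B^2/K,\qquad nE[\Delta_\theta^{q_0};\Omega_2]\le\tau B.$$
*Suppose also that either $N=Bm$ or $nE[\Delta_\theta^{q_0};\Omega_1\cup\Omega_2]\le\tau N$. Then some $(B,N)$-contamination of the responses turns $P_{\theta,\Omega}^n$ into a law within total variation $C\sqrt\tau$ of $P_{\theta,\Omega'}^n$.*

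**Proof:** If $B=0$, the two laws coincide. Otherwise, change the conditional law first on $\Omega_1$ and then on $\Omega_2$. Use $\mathrm{TV}(P^m,Q^m)\le\{m\,\mathrm{Hel}^2(P,Q)\}^{1/2}$ for the first change and $\mathrm{TV}(P^m,Q^m)\le m\,\mathrm{TV}(P,Q)$ for the second. By (A5),
$$\mathrm{TV}(P_{\theta,\Omega}^m,P_{\theta,\Omega'}^m)\le C\sqrt\tau\,B/K.$$
Coupling each response maximally given its covariate alters at most $CmE[\Delta_\theta^{q_0};\Omega_1\cup\Omega_2]$ responses per machine on average.

Apply Lemma A.3 to this coupling, independently on each machine. The result has law $P_{\theta,\Omega'}^n$. On average, at most $C\sqrt\tau B$ machines and at most $CnE[\Delta_\theta^{q_0};\Omega_1\cup\Omega_2]$ responses are changed. If $N=Bm$, the budget on machines implies the budget on responses. By Markov's inequality, both budgets are met with probability at least $1-C\sqrt\tau$. On the remaining event, leave the data unchanged. ■

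**Proof of Proposition 2.1:** All values of $a$ in (5) that occur below are at most $2c_0n$. For small $c_0$, Lemma A.1 therefore applies to the corresponding regions.

*Part (i).* We first localize. Put $Q(b)=Ef\{X^\top(b-\beta_0)\mid X\}$. By (C2), $Q(\beta_0)-Q(b)\ge\kappa E\Delta_{b-\beta_0}^2$.

For a class of sets of VC dimension $d$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). The level sets of $\phi_{h_0}(y-x^\top b)$ are slabs, which have VC dimension $O(p)$. Integrate over the levels, and add the effects of contamination and smoothing. With probability at least $0.99$,
$$\sup_b|Q_n(b;h_0)-Q(b)|\le C\Big(\frac{\sqrt{p/n}+N/n}{h_0}+h_0^2\Big)\le Cc_0^{1/3}.$$
Since $D_u(\theta)\le(E\Delta_\theta^2)^{1/2}$, on this event
$$D_u(\hat\beta^{(0)}-\beta_0)\le Cc_0^{1/6}\quad\text{for all }u.\tag{A6}$$

Consider either run of Step B. Fix $b^*\in\mathcal N$ with $d_u(b^*-\beta_0)\le r$. For small $c_0$, (A6) implies that $b^*\in\mathcal C$ and that all of $\mathcal C$ lies within $r_0/2$ of $b^*$.

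By Lemma A.1, at most $M^{(j+5)p}$ points $b'\in\mathcal N$ satisfy
$$2^jr<d_u(b^*-b')\le\min(2^{j+1}r,\ r_0/2).$$
For these points, $D=D_u(b^*-b')$ obeys $nD>2^{jq_1}a$ and $nuD>2^{jq_1}a_2\ge2^{jq_1}p$. Choose a constant $j_0$ so large that $2^{-j_0q_1}\le c_1$ and, for all $p\ge1$,
$$\sum_{j\ge j_0}M^{(j+5)p}\exp(-c_22^{jq_1}p)\le0.01.\tag{A7}$$
By Lemma A.2, with probability at least $0.99$ the clean statistic satisfies $T(b^*,b')\ge c_2nD$ for all such points with $j\ge j_0$.

Contamination changes each statistic by at most $2\min(N,B\sigma)$. Moreover,
$$\frac{B\sigma}{nD}=C_1\Big\{\frac B{nD}+\Big(\frac{B^2/K}{nuD}\Big)^{1/2}+\frac BK\Big\}.$$
Hence, for small $c_0$ and a constant $C_3$, the contaminated statistic remains positive if
$$nD\ge C_3N,\qquad\text{or if}\qquad nD\ge C_3B\ \text{ and }\ nuD\ge C_3B^2/K.\tag{A8}$$
Enlarge $j_0$ so that $2^{j_0q_1}\ge C_3$. The first alternative then holds in the first run, and the second in the second run. Therefore $R(b^*)\le2^{j_0}r$.

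By antisymmetry of $T$, the winner $\tilde b$ satisfies
$$d_u(\tilde b-b^*)\le\max\{R(\tilde b),R(b^*)\}=R(b^*).\tag{A9}$$
Take $C_2=2^{j_0}+1$, which does not depend on $c_0$. With probability at least $0.97$, $\beta_0$ is within $C_2r$ of both winners. Step C then succeeds, and $d_u(\hat\beta-\beta_0)\le3C_2r\le r_0$ in both runs. Applying (A2) a bounded number of times and using (5) proves (i).

*Parts (ii) and (iii).* Fix a small $\tau>0$ and $l\in\{1,p\}$. By (A2), there is $\gamma=\gamma(\tau)>0$ such that, for $\theta\in\gamma\Theta_l$, both inequalities (3) defining $\Theta_l$ hold with right-hand side $\tau$. Put
$$\Omega(a_1,a_2)=\{x:\ a_1\Delta_\theta^{q_1-q_0}\le a_2\}.$$
Inequality (3) with right-hand side $\tau$ gives
$$nE[\Delta_\theta^{q_1};\Omega(a_1,a_2)]\le\tau a_2,\qquad nE[\Delta_\theta^{q_0};\Omega(a_1,a_2)^c]\le\tau a_1.\tag{A10}$$
Let $\Omega^-=\Omega(N,l)$ and $\Omega^+=\Omega(B,l+B^2/K)$, so that $\Omega^-\subset\Omega^+$. Set
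$$\Omega_\theta=\Omega^+\ \text{ if } l\ge B^2/K,\qquad \Omega_\theta=\Omega^-\ \text{ otherwise}.$$
By (A10), Lemma A.4 applies with $\Omega_1=\Omega^+\setminus\Omega_\theta$ and $\Omega_2=(\Omega^+)^c$. So some configuration with $\beta_0=\theta$ produces data within total variation $C\sqrt\tau$ of $P_{\theta,\Omega_\theta}^n$.

In both cases $nE[\Delta_\theta^{q_1};\Omega_\theta]\le2\tau l$. We claim that
$$\mathrm{KL}(P_{\theta,\Omega_\theta}^n\|P_0^n)\le C\tau l.\tag{A11}$$
If $\Omega_\theta\ne\mathbb R^p$, then $|x^\top\theta|<1$ on $\Omega_\theta$, and (A5) suffices. If $\Omega_\theta=\mathbb R^p$, then $nD_1(\theta)\le2\tau l$. By (A1) and (A2),
$$P(|X^\top\theta|\ge M^j)\le D_1(\theta/M^j)\le2^{-j}D_1(\theta).$$
Summing over $j$ gives $E\{\Delta_\theta^{q_1}\log(2+|X^\top\theta|)\}\le CD_1(\theta)$, and (A11) again follows from (A5).

For (ii), we use the volume form of Fano's argument (Duchi & Wainwright, 2013). Draw $\theta$ uniformly from $\gamma\Theta_p$ and take $c\le\gamma/16$. If the data come from $P_0^n$, independently of $\theta$, the event $\{\hat\beta-\theta\in\mathcal E\}$ has probability at most $16^{-p}$. For any event $J$, data processing gives
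$$P(J)\log\{1/Q(J)\}\le\mathrm{KL}(P\|Q)+\log2 .$$
By (A11), the event therefore has average probability at most $1/4+C\tau$ under $P_{\theta,\Omega_\theta}^n$. In some configuration its probability is thus at most $1/4+C\sqrt\tau\le1/2$.

For (iii), let $\theta$ maximize $v^\top\theta$ over $\gamma\Theta_1$. By (A11) and Pinsker's inequality, the configuration with $\beta_0=\theta$ is within total variation $C\sqrt\tau\le1/3$ of the clean law $P_0^n$. In one of the two, the error is at least $v^\top\theta/2$ with probability at least $1/3$.

Finally, replacing $l=p$ by $l=1$ multiplies the expectations in (3) by at most $p$. By (A2), $\Theta_p\subset M^{\lceil\log_2p\rceil}\Theta_1$. ■

**Proof of Proposition 2.2:** Since $q_1>2$, Hölder's inequality shows that (7) implies (C3)(a) with another constant. The Paley–Zygmund inequality and (A1) give, uniformly in $u$ and $\theta$,
$$cF_u(\|\theta\|)\le D_u(\theta)\le CF_u(\|\theta\|).\tag{A12}$$
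So, for $a_1,a_2\le2c_0n$, the set $\Theta(a_1,a_2)$ lies between two Euclidean balls with radii comparable to $(a_1/n)^{1/q_0}+(a_2/n)^{1/q_1}$. Proposition 2.1(i) and (ii) now give (8).

For adaptation, run Step B once with the following changes.

- Use Euclidean distance for $\mathcal N$ and $R$, with $r=(p/n)^{1/q_1}$.
- Take as candidates the points of $\mathcal N$ within $1/2$ of $\hat\beta^{(0)}$.
- For a pair at distance $\delta\in(0,1]$, use $u=\delta^{q_1-q_0}$, and replace $D$ in (6) by its upper bound $C\delta^{q_0}$ from (A12).

By (A12), $D\asymp\delta^{q_0}$ and $uD\asymp\delta^{q_1}$. Let $b^*\in\mathcal N$ be within $r$ of $\beta_0$. By (A6) and (A12), it is a candidate. For $\delta\ge r$, (A1) gives $D_u(b^*-\beta_0)\le C(r/\delta)D$. There are at most $(C2^j)^p$ net points within $2^{j+1}r$ of $b^*$, so Lemma A.2 and the union bound (A7) apply as before.

Condition (A8), with a larger $C_3$, holds whenever $\delta\ge C\rho$. Thus $R(b^*)\le C\rho$, and (A9) shows that the winner has error at most $C\rho$. ■

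**Proof of Proposition 3.1:** *(i)* Let $f(y)=\phi(y)+y^3\phi(y)^2$. This is a density, because the second term is odd and $|y^3\phi(y)|<1$. It satisfies (C2), because
$$\phi(0)-\phi(y)\ge0.15\,\bar y^2\qquad\text{and}\qquad|y^3\phi(y)^2|\le0.07\,\bar y^2.$$

Put $\ell=\alpha^{1/4}$. The responses are independent of the covariates, and their average density is $g=(1-\alpha)f+\alpha\phi_\ell(\cdot-\ell)$. Both $g$ and $g''$ are bounded by absolute constants. With $\varsigma^2=\ell^2+h^2$,
$$(g*\phi_h)'(0)=(1-\alpha)h^2\int y^4\phi(y)\phi(hy)^2\,dy+\frac{\alpha\ell}{\varsigma^3}\,\phi(\ell/\varsigma).$$
Both terms are positive. The first is at least $ch^2$ for $h\le h_{\max}$, and the second is at least $c\ell^2$ for $h\le\ell$. So their sum is at least $c\sqrt\alpha$ for all $h\le h_{\max}$.

Let $J_n(b,h)$ be the first coordinate of the left-hand side of (2), divided by $n$. Then
$$EJ_n(b,h)=E(g*\phi_h)'(X^\top b)\ge c\sqrt\alpha-C\|b\|\,E\|X\|.$$
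For $0<t\le1$ and $h$ in the stated range, Bernstein's inequality gives
$$P(|J_n-EJ_n|>t)\le2e^{-cnh^3t^2}\le2e^{-cn^{1/4}t^2}.$$
In this range, $J_n$ and its mean are Lipschitz in $(b,h)$ with constant $O_p(n)$. A union bound over a grid of mesh $n^{-2}$ shows that $J_n-EJ_n\to0$ in probability, uniformly over $h$ and $\|b\|\le1$. Hence, with probability tending to one, $J_n>0$ whenever $\|b\|$ is at most a small multiple of $\sqrt\alpha$.

*(ii)* We use the standard mixture argument for Huber's model. Take $t=c\sqrt\alpha$. Let $Y$ be independent of $X$ with density $f_0$ or $f_t$, so that the intercept is $0$ or $t$. By (A5), $\tau=\mathrm{TV}(f_0,f_t)\le\alpha/10$ for small $c$. For $j\in\{0,t\}$, the density $g=\max(f_0,f_t)/(1+\tau)$ equals $(f_j+\tau g_j)/(1+\tau)$ for some density $g_j$.

Draw a $\mathrm{Binomial}(n,\tau/(1+\tau))$ count. It is at most $N$ with probability at least $9/10$. In that case, replace that many responses on one machine by draws from $g_j$. After a uniform permutation, each of the two samples is within total variation $1/10$ of an iid sample with response density $g$. An invariant estimator therefore errs by at least $t/2$, with probability at least $2/5$, in one of the two configurations. ■

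**Proof of Proposition 3.2:** Condition (9) implies (C3)(b) with a larger constant. For $\|\theta\|>1$ we have $D_u(\theta)\ge1/A$, so for small $c_0$ only $\delta=\|\theta\|\le1$ matters. Since $zF_u'(z)\asymp F_u(z)$ almost everywhere on $(0,1)$,
$$D_u(\theta)=\int_0^1F_u'(z)\,P(|X^\top\theta|>z)\,dz\asymp F_u(\delta)+\delta^\nu\int_\delta^1F_u(z)z^{-\nu-1}\,dz .$$
Here $F_u(z)$ equals $z^{7/2}/u$ below $u^{2/3}$ and $z^2$ above it. Hence, uniformly in $u$,
$$D_u(\theta)\asymp\delta^\nu\quad(\nu<2),\qquad D_u(\theta)\asymp\min(\delta^2,\ \delta^\nu u^{-\lambda})\quad(2<\nu<7/2).$$
By (5), $\Theta(a_1,a_2)$ lies between Euclidean balls with radii comparable to $(a/n)^{1/\nu}$ in the first case and to $\omega(a_1,a_2)$ in the second. The rates in (i) and (ii) follow from Proposition 2.1 and $B^2/K\le B\le N$.

For the adaptation in (i), run Step B once with $(a_1,a_2)=(0,p)$, so that $u=1$. Condition (A8) holds whenever $nD\ge C_3B$. By (A7) and (A9), the winner $\tilde b$ satisfies $nD_1(\tilde b-\beta_0)\le C(p+B)$, as required.

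For (iii), the assumption $K\le m^{3/4}$ is equivalent to $(K/n)^{1/2}\le\rho_*$. Also
$$B_1^2/K\asymp K^{(1-\lambda)/(1+\lambda)},\qquad B_1^{1-\lambda}(B_1^2/K)^\lambda\asymp K^{1-\lambda}.$$
Thus $\omega(B_1,p+B_1^2/K)$ and $\omega(B_2,p)$ are both $O(\rho_*)$, which proves the first claim.

Now fix a small $\tau$ and take $\gamma=\gamma(\tau)$ as before. Choose $\theta\in\gamma\,\Theta(B_2,B_1^2/K)$ with
$$\|\theta\|\ge c\,\omega(B_2,B_1^2/K)\ge c\rho_*K^{\lambda(1-\lambda)/\{\nu(1+\lambda)\}}.$$
Let $\Omega=\Omega(B_2,B_1^2/K)$. By (A10), Lemma A.4 can be used twice.

- With budget $(B_1,B_1m)$, $\Omega_1=\Omega$ and $\Omega_2=\emptyset$, it takes $P_0^n$ to within $C\sqrt\tau$ of $P_{\theta,\Omega}^n$.
- With budget $(B_2,B_2)$, $\Omega_1=\emptyset$ and $\Omega_2=\Omega^c$, it takes $P_{\theta,\mathbb R^p}^n$ to within $C\sqrt\tau$ of the same law.

The two configurations have coefficients $0$ and $\theta$, and their observed laws differ by at most $1/3$ in total variation. Every estimator therefore errs by at least $\|\theta\|/2$, with probability at least $1/3$, in one of them. ■
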